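# THE CLARKE TANGENT CONE TO CLOSED SETS IS DETERMINED BY ITS CALCULUS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Nonsmooth analysis approximates a set near one of its points by a cone. The usefulness of the approximation depends on how the cone behaves under operations on sets. In this paper we determine which combinations of the usual rules are possible, and we show that one combination singles out the Clarke tangent cone.

*Definition* 1.1. Let $\mathcal E$ be a class of real Banach spaces that contains $\mathbf R$ and is closed under finite products. A *tangent cone* on $\mathcal E$ assigns a cone $A(C,x)\subset E$, containing $0$, to each closed subset $C$ of a space $E\in\mathcal E$ and each $x\in C$. We say *in finite dimensions* when $\mathcal E$ consists of the spaces $\mathbf R^n$, $n\ge1$.

*Definition* 1.2. The *contingent*, *Ursescu* and *Clarke* tangent cones are, respectively,

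$$K(C,x):=\{v:\liminf_{t\downarrow0}t^{-1}d(x+tv,C)=0\},$$
$$k(C,x):=\{v:\lim_{t\downarrow0}t^{-1}d(x+tv,C)=0\},$$
$$T(C,x):=\{v:\lim_{t\downarrow0,\ C\ni c\to x}t^{-1}d(c+tv,C)=0\}.$$

In finite dimensions we call $A$ *normalized* if it agrees with $K$ on closed convex sets and on smooth manifolds. As in [**12**, Theorem 3.13], the second requirement means that $A(h^{-1}(0),x)=\ker\nabla h(x)$ whenever $h:\mathbf R^n\to\mathbf R^m$ is continuous, vanishes at $x$, and is strictly differentiable at $x$ with surjective derivative. Every $A$ with $T\subset A\subset K$ is normalized [**12**, Section 3].

Ward [**12**] asked whether a normalized tangent cone can have all five of the following properties.

(i) *Isotonicity*: $A(C_1,x)\subset A(C_2,x)$ if $x\in C_1\subset C_2$.

(ii) *Preservation of unions*: $A(C_1\cup C_2,x)=A(C_1,x)\cup A(C_2,x)$ if $x\in C_1\cap C_2$.

(iii) *Convexity*: each $A(C,x)$ is convex.

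(iv) *Preservation of products*: $A(C_1\times C_2,(x_1,x_2))=A(C_1,x_1)\times A(C_2,x_2)$.

(v) *The intersection rule*: if $A(C_1,x)-A(C_2,x)=\mathbf R^n$, then

$$A(C_1,x)\cap A(C_2,x)\subset A(C_1\cap C_2,x).\tag{1.1}$$

We add a second reading of (v), and a hypothesis from [**12**, Theorem 4.1].

(v′) Inclusion (1.1) holds if $T(C_1,x)-T(C_2,x)=\mathbf R^n$.

(vi) $A\subset K$.

Ward's impossibility theorems answer his question in the negative by excluding particular combinations, notably (ii) with (iii), and (i) with (iii) and (vi). They do not list the attainable combinations, and they do not say whether $T$, which has (iii)–(vi), has any competitors.

Convex cones larger than $T$ are studied in [**7**, **11**]. Those of [**11**] have a good calculus, but under hypotheses expressed through $T$, as in (v′). Bressan [**2**] showed that a Clarke cone and a Boltyanskii cone can be strongly transversal although the sets meet at only one point. The closest characterizations known to us are Ioffe's minimality and uniqueness theorems for approximate subdifferentials [**4**, **5**]. The uniqueness theorem has robustness, a semicontinuity property in the base point, among its hypotheses.

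Our main result, Theorem 3.4, is that *in finite dimensions $T$ is the only normalized tangent cone that has* (iii), (iv) *and* (v) *and obeys a rule for linear images*. We do not assume that the cone is closed, local, semicontinuous in $x$, or given by any kind of formula. Theorem 3.3 gives a corresponding characterization for closed sets in arbitrary Banach spaces, with the rules of Section 2 as hypotheses.

Section 4 shows that the image rule cannot be omitted: there is a normalized cone strictly larger than $T$ with (iii)–(vi). Section 5 determines, in finite dimensions, exactly which of the seven properties above a normalized cone can have together.

We write $B(v,\varepsilon)$ for a closed ball, $\mathbf R_+$ for $[0,\infty)$, and $u^+$ for $\max(u,0)$. A map $F$ is *strictly differentiable* at $x$ if there is a continuous linear map $\nabla F(x)$ such that $F(p)-F(q)-\nabla F(x)(p-q)=o(\|p-q\|)$ as $p,q\to x$.

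**2. Rules of calculus.** In Banach spaces we replace normalization and (v) by a few special cases.

*Definition* 2.1. We consider the following conditions on a tangent cone $A$.

(N) $A(\{x\},x)=\{0\}$ for all $x$, and $A(\mathbf R_+,0)=\mathbf R_+$.

(B) If $Q$ is closed and convex, $x\in C\cap Q$, $v\in A(C,x)$ and $x+v\in\operatorname{int}Q$, then $v\in A(C\cap Q,x)$.

(H) If a continuous linear functional $\varphi$ takes both signs on $A(C,x)$, then
$$A(C,x)\cap\ker\varphi\subset A(C\cap(x+\ker\varphi),x).$$

(I) Let $F:E\to E'$ be continuous, and strictly differentiable at $x\in C$. Suppose that

$$c_j\in C\ \text{ and }\ F(c_j)\to F(x)\quad\text{imply}\quad c_j\to x.\tag{2.1}$$

Then $\nabla F(x)A(C,x)\subset A(\operatorname{cl}F(C),F(x))$.

We call (I) the *image rule*. Its restriction to linear $F$ is the *linear image rule*.

Rules of this kind are standard for $T$; see [**3**, Section 2.4] and [**9**, Theorems 6.42 and 6.43]. We verify them in the form needed here.

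PROPOSITION 2.2. *On any class $\mathcal E$, the cone $T$ satisfies* (iii), (iv), (N), (B), (H) *and* (I).

*Proof.* Properties (iii) and (iv) are classical [**3**], and (N) is clear. Recall that $v\in T(C,x)$ exactly when, for all $c_j\to x$ in $C$ and $t_j\downarrow0$, there exist $v_j\to v$ with $c_j+t_jv_j\in C$.

For (B), take $c_j\to x$ in $C\cap Q$. Eventually $c_j+v_j\in Q$, and then $c_j+t_jv_j\in Q$ by convexity.

For (I), take $y_j\to F(x)$ in $\operatorname{cl}F(C)$ and $t_j\downarrow0$. Choose $c_j\in C$ with $\|F(c_j)-y_j\|\le t_j/j$. By (2.1), $c_j\to x$. For $v\in T(C,x)$ we obtain
$$F(c_j+t_jv_j)=y_j+t_j\nabla F(x)v+o(t_j).$$

For (H), assume $x=0$ and choose $w_\pm\in T(C,0)$ with $\varphi(w_\pm)=\pm1$. Let $c\in C$ be near $0$, with $t:=|\varphi(c)|>0$. Let $w$ be the one of $w_\pm$ for which $\varphi(c+tw)=0$. There is $c'\in C$ with $\|c'-c-tw\|\le t/(2\|\varphi\|)$. Hence
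$$|\varphi(c')|\le|\varphi(c)|/2\quad\text{and}\quad\|c'-c\|\le\kappa|\varphi(c)|$$
for a constant $\kappa$. By iteration and completeness,
$$d(c,C\cap\ker\varphi)\le2\kappa|\varphi(c)|$$
for all $c\in C$ sufficiently near $0$. If $v\in T(C,0)\cap\ker\varphi$ and $c_j\to0$ in $C\cap\ker\varphi$, then $\varphi(c_j+t_jv_j)=o(t_j)$, and (H) follows. ∎

PROPOSITION 2.3. *In finite dimensions, a normalized tangent cone with* (iv), (v) *and the linear image rule satisfies* (N), (B), (H) *and* (I).

*Proof.* Condition (N) is part of normalization. In (B), the cone $A(Q,x)=K(Q,x)$ contains a neighborhood of $v$. Thus $A(C,x)-A(Q,x)$ is the whole space, and (v) applies. In (H), $A(C,x)-\ker\varphi$ is the whole space, and (v) applies again.

For (I), let $G$ be the graph of $F:\mathbf R^n\to\mathbf R^m$, and put $p:=(x,F(x))$. By normalization, $A(G,p)$ is the graph of $\nabla F(x)$. By (iv), $A(C\times\mathbf R^m,p)=A(C,x)\times\mathbf R^m$. The difference of these two cones is $\mathbf R^{n+m}$, so (v) gives
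$$(v,\nabla F(x)v)\in A((C\times\mathbf R^m)\cap G,p)\quad\text{for }v\in A(C,x).$$
The projection onto $\mathbf R^m$ satisfies (2.1) on $(C\times\mathbf R^m)\cap G$ and maps this set onto $F(C)$. Now apply the linear image rule. ∎

**3. Uniqueness of the Clarke tangent cone.** We prove the inclusions $A\subset T$ and $T\subset A$ separately. Each proof builds a set that is symmetric in two real coordinates. The image rule supplies one tangent vector to this set, symmetry supplies a second, and convexity lets us add them.

The first proof adapts the union of two axes used in [**12**, Theorem 4.1]. It also uses a theorem of Treiman [**10**], recorded in [**12**, Section 2] as $T=T^*$. If $C$ is closed in a Banach space and $v\notin T(C,x)$, then there exist $\varepsilon>0$, points $x_j\to x$ in $C$, and numbers $r_j>0$ such that

$$C\cap\big(x_j+(0,r_j)B(v,\varepsilon)\big)=\emptyset\quad\text{for all }j.\tag{3.1}$$

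THEOREM 3.1. *Let $A$ be a convex tangent cone on $\mathcal E$ that satisfies* (B) *and the linear image rule. Suppose that $A(\{x\},x)=\{0\}$ for all $x$, and that*

$$A(C,x)\times\{0\}\subset A(C\times Z,(x,z))\tag{3.2}$$

*for all closed $C$ and $Z$, $x\in C$ and $z\in Z$. Then $A\subset T$.*

*Proof.* Suppose that $v\in A(C,x)\setminus T(C,x)$. Choose $\varepsilon$, $x_j$ and $r_j$ as in (3.1), with $r_j$ strictly decreasing to $0$. Since $v\ne0$, there is a continuous linear functional $\ell$ with $\ell(v)=1$. Put $\delta:=r_1/2$ and
$$\Omega:=\{(s,t):t/2<s<2t,\ s+t<\delta\},\qquad S:=\mathbf R_+^2\setminus\Omega.$$
The set $S$ is closed and is invariant under interchange of $s$ and $t$. We will show that $(1,0)\in A(S,0)$.

Define a closed subset of $E\times\mathbf R_+$ by
$$Y:=\{(x,0)\}\cup\bigcup_{j\ge1}\big(\{x_j\}\times[r_{j+1}/2,r_j/2]\big)\cup\big(\{x\}\times[\delta,\infty)\big).$$
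It projects onto $\mathbf R_+$, and $a\to x$ when $(a,t)\in Y$ and $t\to0$. Let
$$Z:=\{(a,s,t):(a,t)\in Y,\ (s,t)\in S\},$$
$$Q:=\{(c,a,s,t):\|c-a-\ell(c-a)v\|\le\varepsilon\,\ell(c-a)\},$$
and put $D:=(C\times Z)\cap Q$ and $p:=(x,x,0,0)$. The set $Q$ is closed and convex, contains $p$, and has $p+(v,0,0,0)$ in its interior. By (3.2) and (B),
$$(v,0,0,0)\in A(D,p).$$

Consider the linear map $L(c,a,s,t):=(s+\ell(c-a),t)$. Taking $c=a$ shows that $S\subset L(D)$. For the reverse inclusion, let $(c,a,s,t)\in D$ and $\sigma:=\ell(c-a)$. Then $\sigma\ge0$ and $c-a\in\sigma B(v,\varepsilon)$.

If $t=0$ or $t\ge\delta$, no point of $\Omega$ has second coordinate $t$, so $(s+\sigma,t)\in S$. Otherwise $a=x_j$ for some $j$ with $2t\le r_j$. By (3.1), either $\sigma=0$ or $\sigma\ge r_j\ge2t$. In both cases $(s+\sigma,t)\in S$. Thus $L(D)=S$.

If $L(c,a,s,t)\to0$ along a sequence in $D$, then $s$, $\sigma$ and $t$ tend to $0$. Hence $a\to x$ and $\|c-a\|\le(\|v\|+\varepsilon)\sigma\to0$. So $L$ satisfies (2.1) on $D$ at $p$, and the linear image rule gives $(1,0)\in A(S,0)$.

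The same rule, applied to $L$ followed by the interchange of coordinates, gives $(0,1)\in A(S,0)$. By convexity, $(\delta/8,\delta/8)\in A(S,0)$. This point is interior to the closed triangle
$$\{(s,t):2t/3\le s\le3t/2,\ s+t\le\delta/2\},$$
which meets $S$ only at $0$. By (B), it belongs to $A(\{0\},0)=\{0\}$, a contradiction. ∎

For the opposite inclusion we must produce tangent vectors to an arbitrary closed set, starting only from a half-line. We do so by exhibiting $C\times\mathbf R_+$ as a hyperplane section of the closure of a set swept out by broken rays in two different ways.

THEOREM 3.2. *Let $A$ be a convex tangent cone on $\mathcal E$ that satisfies* (iv), (H) *and* (I). *Suppose that $1\in A(\mathbf R_+,0)$. Then $T\subset A$.*

*Proof.* By (I), $A$ is invariant under translations. It therefore suffices to prove that $v\in A(C,0)$ when $v\in T(C,0)$ and $\|v\|\le1$. For $r>0$ put
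$$\omega(r):=\sup\{t^{-1}d(c+tv,C):c\in C,\ \|c\|\le r,\ 0<t\le r\}.$$
This function is nondecreasing, is at most $1$, and tends to $0$ with $r$. Set $\varepsilon(0):=0$ and
$$\varepsilon(r):=\min(r,1)+\frac2r\int_r^{2r}\omega(u)\,du\quad\text{for }r>0.$$
Then $\varepsilon$ is continuous and nondecreasing, $\varepsilon\le3$, and $\varepsilon(r)>2\omega(r)$ for $r>0$. Consequently, for every $c\in C$ and $\tau>0$ there is $e\in E$ such that

$$c+2\tau v+\tau e\in C\quad\text{and}\quad\|e\|\le\varepsilon(\|c\|+2\tau).\tag{3.3}$$

Call $(c,a,s,t)\in C\times E\times\mathbf R_+^2$ *admissible* if $\|a\|\le\varepsilon(\|c\|+7\max(s,t))$. Define
$$W:=\{(c+|s-t|(a-v),s,t):(c,a,s,t)\text{ is admissible}\}.$$
This set is invariant under interchange of $s$ and $t$.

We first show that

$$(y,s,t)\in W,\ s\ge t,\ \tau>0\quad\text{imply}\quad(y+\tau v,s+\tau,t)\in W.\tag{3.4}$$

Write $u:=s-t$ and $y=c+u(a-v)$, with $(c,a,s,t)$ admissible. Choose $e$ as in (3.3), and put
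$$c':=c+2\tau v+\tau e,\qquad a':=\frac{ua-\tau e}{u+\tau}.$$
Then $c'\in C$ and $c'+(u+\tau)(a'-v)=y+\tau v$. Since $\|c'\|\ge\|c\|-5\tau$,
$$\|a'\|\le\max(\|a\|,\|e\|)\le\varepsilon(\|c\|+7s+2\tau)\le\varepsilon(\|c'\|+7(s+\tau)).$$
Thus $(c',a',s+\tau,t)$ is admissible, which proves (3.4).

Now define
$$Z:=\{(y,a,s,t):(y-|s-t|(a-v),a,s,t)\text{ is admissible}\}.$$
This is a closed set containing $0$. Define a continuous map $F:(E\times E\times\mathbf R^2)\times\mathbf R\to E\times\mathbf R^2$ by
$$F((y,a,s,t),\tau):=\big(y+\tau v-\min\{\tau,(t-s)^+\}\,a,\ s+\tau,\ t\big).$$

We claim that $F(Z\times\mathbf R_+)=W$. Clearly $F(Z\times\{0\})=W$. Let $(y,a,s,t)\in Z$ and $\tau>0$, and put $c:=y-|s-t|(a-v)$. There are three cases.

(a) If $s\ge t$, the value of $F$ is $(y+\tau v,s+\tau,t)$. It lies in $W$ by (3.4).

(b) If $s<t$ and $\tau\le t-s$, the value is $(c+(t-s-\tau)(a-v),s+\tau,t)$. It lies in $W$ because $(c,a,s+\tau,t)$ is admissible.

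(c) If $s<t$ and $\sigma:=\tau-(t-s)>0$, the value is $(c+\sigma v,t+\sigma,t)$. It lies in $W$ by (3.4) applied to $(c,t,t)\in W$.

This proves the claim.

The only nonlinear term of $F$ is the product of $a$ with a Lipschitz function that vanishes at the origin. Its Lipschitz constant on $B(0,r)$ is $O(r)$. Hence $F$ is strictly differentiable at $0$, and $\nabla F(0)(0,1)=(v,1,0)$.

Suppose that $F\to0$ along a sequence in $Z\times\mathbf R_+$. Then the nonnegative numbers $s$, $t$ and $\tau$ tend to $0$. Since $\|a\|\le3$, it follows that $y\to0$ and $c\to0$. Admissibility now gives $a\to0$. Thus (2.1) holds.

By (iv), $(0,1)\in A(Z\times\mathbf R_+,0)$. Apply (I) to $F$, and then to $F$ followed by the interchange of the last two coordinates. We obtain
$$(v,1,0)\in A(\operatorname{cl}W,0)\quad\text{and}\quad(v,0,1)\in A(\operatorname{cl}W,0).$$
By convexity, $(2v,1,1)\in A(\operatorname{cl}W,0)$. The functional $\varphi(y,s,t):=s-t$ takes the values $1$, $-1$ and $0$ on these three vectors.

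Because $C$ is closed and $\|a\|\le3$ in every admissible quadruple,
$$\operatorname{cl}W\cap\ker\varphi=C\times\Delta,\quad\text{where }\Delta:=\{(s,s):s\ge0\}.$$
By (H), $(2v,1,1)\in A(C\times\Delta,0)$. By (iv), $2v\in A(C,0)$. ∎

THEOREM 3.3. *On any class $\mathcal E$ as in Definition* 1.1, *the Clarke tangent cone is the only convex, product-preserving tangent cone that satisfies* (N), (B), (H) *and* (I).

*Proof.* Combine Proposition 2.2 with Theorems 3.1 and 3.2. ∎

THEOREM 3.4. *In finite dimensions, the Clarke tangent cone is the only normalized tangent cone that satisfies* (iii), (iv), (v) *and the linear image rule.*

*Proof.* The cone $T$ is normalized and satisfies (v) [**12**, **13**]. It has the other properties by Proposition 2.2. Uniqueness follows from Proposition 2.3 and Theorem 3.3. ∎

**4. The role of the image rule.** We now show that normalization and (iii)–(vi) do not by themselves determine $T$. Throughout this section we work in finite dimensions.

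*Definition* 4.1. For a compact neighborhood $X$ of $x\in C$, let $C^X$ be the connected component of $x$ in $C\cap X$. Put
$$P(C,x):=\bigcup_XT(C^X,x),\qquad T^c(C,x):=\operatorname{cl}P(C,x).$$

PROPOSITION 4.2. *For every such $X$, we have $T(C,x)\subset T(C^X,x)$.*

*Proof.* Let $v\in T(C,x)$ and $0<\eta<1$. Choose $\rho>0$ such that $B(x,\rho)\subset X$ and $d(c+hv,C)\le\eta h$ for $c\in C\cap B(x,\rho)$ and $0<h\le\rho$.

Let $y\in C^X$ and $t>0$ satisfy $\|y-x\|+t(\|v\|+1)\le\rho$. Taking $N$ steps with $h=t/N$ gives a chain in $C\cap X$ from $y$ to a point $y_N\in B(y+tv,\eta t)$. Its links have length at most $t(\|v\|+1)/N$.

A cluster point of $(y_N)$ is joined to $y$ by arbitrarily fine chains in the compact set $C\cap X$. It therefore belongs to the component $C^X$. Hence $d(y+tv,C^X)\le\eta t$. ∎

THEOREM 4.3. *The tangent cone $T^c$ is normalized and satisfies* (iii), (iv), (v), (v′) *and* (vi). *Moreover, $T\subset T^c$ and $T^c\ne T$.*

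*Proof.* If $X'\subset X$, then $(C^X)^{X'}=C^{X'}$. By Proposition 4.2, the convex cones $T(C^X,x)$ increase as $X$ shrinks, and they lie between $T(C,x)$ and $K(C,x)$. Thus $T^c$ is convex and $T\subset T^c\subset K$. In particular, $T^c$ is normalized.

Property (iv) follows from $(C_1\times C_2)^{X_1\times X_2}=C_1^{X_1}\times C_2^{X_2}$, since product neighborhoods form a base.

For (v), write $P_i:=P(C_i,x)$ and suppose that $\operatorname{cl}P_1-\operatorname{cl}P_2=\mathbf R^n$. The convex set $P_1-P_2$ is dense, so it equals $\mathbf R^n$. It contains the coordinate vectors and their negatives, so
$$T(C_1^X,x)-T(C_2^X,x)=\mathbf R^n$$
for all sufficiently small $X$. Put $D:=C_1^X\cap C_2^X$, and note that $D^X=(C_1\cap C_2)^X$. Property (v) for $T$ and Proposition 4.2 give
$$T(C_1^X,x)\cap T(C_2^X,x)\subset T(D,x)\subset T((C_1\cap C_2)^X,x).$$
Hence $P_1\cap P_2\subset P(C_1\cap C_2,x)$.

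Since $P_1-P_2=\mathbf R^n$, the relative interiors of $P_1$ and $P_2$ meet. Therefore $\operatorname{cl}(P_1\cap P_2)=\operatorname{cl}P_1\cap\operatorname{cl}P_2$ [**8**, Theorem 6.5 and Corollary 6.6.2]. This proves (v), and (v′) follows because $T\subset T^c$.

Finally, let $C:=(\mathbf R\times\{0\})\cup\{(0,1/j):j\ge1\}$. Isolated points of $C$ accumulate at $0$, so $T(C,0)=\{0\}$. On the other hand, $T^c(C,0)=\mathbf R\times\{0\}$. ∎

*Remark* 4.4. None of the five hypotheses of Theorem 3.1 can be removed. Each cone below satisfies all but the one named, and none is contained in $T$.

(a) Convexity: $k$.

(b) Rule (B): $\operatorname{cl}\operatorname{co}K$.

(c) The linear image rule: $T^c$.

(d) The condition on singletons: $A(C,x):=E$.

(e) Inclusion (3.2): the cone that equals $K$ on subsets of straight lines and $T$ on all other sets.

**5. A complete list of impossibility theorems.** We remain in finite dimensions. Following [**12**], we call $A$ *homogeneous* if $A(\alpha C,\alpha x)=\alpha A(C,x)$ for $\alpha>0$. Observe that (ii) implies (i).

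Parts (a) and (b) of the next theorem are Theorems 4.1 and 4.2 of [**12**], included for completeness. The sets of alternating scales used in (e) and (f) are modelled on the proof of Theorem 4.4 there. That theorem assumes (1.1) for all pairs of sets, whereas (f) assumes it only for transversal pairs.

THEOREM 5.1. *No normalized tangent cone has any of the following combinations of properties*:

(a) (i), (iii) *and* (vi);

(b) (ii) *and* (iii);

(c) (i) *and* (v);

(d) (i), (iii) *and* (v′);

(e) (ii) *and* (iv);

(f) (ii), (v′) *and homogeneity.*

*Proof.* All cones are taken at the origin, which we omit from the notation.

(a), (b) Let $C$ be the union of the two axes in $\mathbf R^2$. Under either set of assumptions, $A(C)$ is convex and satisfies $C\subset A(C)\subset C$. This is impossible.

(c) Let $C_1:=\{(s,t):|t|\ge s^2\}$ and $C_2:=\mathbf R\times\{0\}$. The set $C_1$ contains two convex sets whose contingent cones are the upper and lower half-planes, so $A(C_1)=\mathbf R^2$. Then (v) gives $C_2\subset A(\{0\})=\{0\}$, which is false.

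(d) Let $C_1:=\{(s,t):\min(s,t)\le0\}$, and let $C_2$ be the line $s=t$. By (i) and (iii), $A(C_1)=\mathbf R^2$. Also $T(C_1)=-\mathbf R_+^2$, so $T(C_1)-T(C_2)=\mathbf R^2$. Then (v′) gives $C_2\subset A(C_1\cap C_2)$. But $C_1\cap C_2$ is a half-line, so this contradicts normalization.

(e) The closed sets
$$Z_j:=\{0\}\cup\bigcup_{m\in\mathbf Z}[2^{3m+j},2^{3m+j+1}],\qquad j=0,1,2,$$
have union $\mathbf R_+$. By (ii), $1\in A(Z_j)$ for some $j$, and by (iv), $(1,3)\in A(Z_j\times Z_j)$.

No ratio of nonzero elements of $Z_j$ lies in $(2,4)$. Hence $Z_j\times Z_j\subset Q_1\cup Q_2$, where
$$Q_1:=\{(s,t):0\le t\le2s\},\qquad Q_2:=\{(s,t):0\le4s\le t\}.$$
By (ii) and normalization, $A(Z_j\times Z_j)\subset Q_1\cup Q_2$. This set does not contain $(1,3)$.

(f) Let $C_j$ be the epigraph of $d(\cdot,Z_j)$, so that $C_j=2^jC_0$. The union of the $C_j$ contains $\mathbf R_+\times\{0\}$. By (ii), $(1,0)\in A(C_j)$ for some $j$, and by homogeneity this holds for every $j$.

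The sets $C_j$ and their intersections are epigraphs of $1$-Lipschitz functions vanishing at $0$. Their Clarke cones therefore contain $\{(s,t):t\ge|s|\}$. Two applications of (v′) give $(1,0)\in A(\operatorname{epi}g)$, where $g:=\max_jd(\cdot,Z_j)$.

The function $g$ is continuous, is positive away from $0$, and satisfies $g(2s)=2g(s)$. Thus $g(s)\ge\beta|s|$ for some $\beta>0$. By (i) and normalization, $A(\operatorname{epi}g)\subset\{(s,t):t\ge\beta|s|\}$, a contradiction. ∎

To show that there are no further obstructions we need one more cone. Fix an ultrafilter $\mathcal U$ on $(0,1)$ that converges to $0$, and put
$$K_{\mathcal U}(C,x):=\{0\}\cup\{v\ne0:\lim_{\mathcal U}t^{-1}d(x+tv/\|v\|,C)=0\}.$$

TABLE 5.1. The maximal attainable combinations

| Cone | (i) | (ii) | (iii) | (iv) | (v) | (v′) | (vi) |
|---|---|---|---|---|---|---|---|
| $T$ | 0 | 0 | + | + | + | + | + |
| $k$ | + | 0 | 0 | + | 0 | + | + |
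| $\operatorname{cl}\operatorname{co}K$ | + | 0 | + | + | 0 | 0 | 0 |
| $K_{\mathcal U}$ | + | + | 0 | 0 | 0 | + | + |

THEOREM 5.2. *In finite dimensions, a collection of properties from* (i)–(vi) *and* (v′) *is possessed by some normalized tangent cone if and only if all its members are marked $+$ in a single row of Table* 5.1. *For homogeneous normalized cones the same holds, with the last row replaced by* (i), (ii) *and* (vi).

*Proof.* Let $A$ be normalized. We apply Theorem 5.1.

If $A$ has (ii), it has (i), and so it fails (iii), (iv) and (v). If it is also homogeneous, it fails (v′). This gives the last row.

Suppose that $A$ has (i) but not (ii). Then it fails (v). If it is convex, it also fails (v′) and (vi), which gives the third row. If it is not convex, we obtain the second row.

If $A$ has neither (i) nor (ii), we obtain the first row.

It remains to verify the entries marked $+$. Those for $T$ have been discussed above, and $k$ has (i) and (iv) by [**12**, Corollaries 2.11 and 3.6].

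The cone $\operatorname{cl}\operatorname{co}K$ is normalized, isotone and convex. It preserves products because $K(C_1\times C_2,(x_1,x_2))$ is contained in $K(C_1,x_1)\times K(C_2,x_2)$ and contains both $K(C_1,x_1)\times\{0\}$ and $\{0\}\times K(C_2,x_2)$.

Since $k\subset K_{\mathcal U}\subset K$, the cone $K_{\mathcal U}$ is normalized and has (vi). It preserves unions because $d(\cdot,C_1\cup C_2)=\min_id(\cdot,C_i)$ and limits along an ultrafilter commute with finite minima.

For (v′) we use a standard metric inequality [**1**, **6**]. If $C_1,C_2\subset\mathbf R^n$ are closed and $T(C_1,x)-T(C_2,x)=\mathbf R^n$, then there is $\kappa$ such that
$$d(y,C_1\cap C_2)\le\kappa\big(d(y,C_1)+d(y,C_2)\big)$$
for all $y$ near $x$. Applied along rays from $x$, it gives (v′) for both $k$ and $K_{\mathcal U}$.

Finally, $T$, $k$, $\operatorname{cl}\operatorname{co}K$ and $K$ are homogeneous, and $K$ has (i), (ii) and (vi). ∎

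COROLLARY 5.3. *Among Ward's properties* (i)–(v), *the maximal combinations attainable by a normalized tangent cone are* {(i), (ii)}, {(i), (iii), (iv)} *and* {(iii), (iv), (v)}.

**6. Conclusions.** Table 5.1 settles, in finite dimensions, every question about the compatibility of the seven properties of Section 1. Its first row is attained both by $T$ and by the strictly larger cone $T^c$. Adding the linear image rule leaves $T$ as the only possibility.

Since directional derivatives and subgradients are defined through tangent cones to epigraphs [**12**, Section 5], any cone obeying the rules of Theorem 3.3 yields Clarke's subgradients for lower semicontinuous functions. A convex cone that improves on $T$ at some closed set must give up one of the other hypotheses of Theorem 3.1.

Our arguments use closed sets and complete spaces, and the proof of Theorem 3.2 uses a map that is strictly differentiable at the base point but need not be $C^1$. We have not determined whether uniqueness persists in general locally convex spaces, or when normalization is required only on convex sets and $C^1$ manifolds.
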